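# The Price of Equivariance for Local Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-preserving generative models pass invariant noise through an equivariant generator. We determine what this constraint costs when the generator has a limited receptive field, as convolutional and message-passing networks do. For every nontrivial finite group we construct an invariant distribution that an ordinary generator of radius one produces exactly, but that is hard for equivariant generators of any width and with any independent noise at the sites. Our main theorem is a dichotomy. On a class of bounded-degree graphs, a bounded increase of the radius makes the Wasserstein error arbitrarily small if and only if the class is hyperfinite. On expanders, a constant error persists up to a radius proportional to the diameter. For images, the worst-case error at radius $R$ is of exact order $1/R$ in Wasserstein distance and $1/R^2$ against convolutional discriminators. One random group element shared by all sites removes the error completely.

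## 1 Introduction

Generative models for symmetric data usually follow one recipe: feed invariant noise to an equivariant generator [10, 15]. Birrell, Katsoulakis, Rey-Bellet and Zhu [3] gave this recipe a theoretical basis for generative adversarial networks (GANs). For the discriminator, they proved that symmetry is free. If the discriminator space is closed under group averaging, then keeping only its invariant functions does not change the divergence between invariant distributions. For the generator, they proved that equivariance suffices for an invariant output. This leaves the generator counterpart of their discriminator theorem:

*If an ordinary generator produces an invariant distribution, can an equivariant generator with comparable resources produce it too?*

Group averaging does not answer this question, because averaging a generator changes its output law. We answer it when the resource is the receptive field and each site has its own independent noise. This covers fully convolutional GANs [14], and flows and diffusion samplers built from local layers.

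The answer is negative, already for a group of order two. Draw independent uniform $h_v\in\{1,i,-1,-i\}$ at the vertices of a graph. Publish the sign $h_v^2$ at each vertex and the ratio $h_v/h_u$ on each edge. Reversing all vertex signs preserves the law, since it is the effect of multiplying every $h_v$ by $i$. But that operation on the noise has order four. We show that this mismatch obstructs every local mechanism for the same law, to an extent governed by the geometry of the graph.

| Geometry | Worst-case error of equivariant generators of radius $R$ |
|---|---|
| Any hyperfinite class | Tends to $0$, uniformly over all finite groups |
| Any non-hyperfinite class | At least a constant, for every $R$ and every nontrivial finite group |
| Expanders on $n$ vertices | At least a constant for $R\le c\log n$ |
| Images, Wasserstein distance | $\Theta(1/R)$ |
| Images, convolutional discriminators | $\Theta(1/R^2)$ |

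Section 2 reviews earlier work. Section 3 defines local generators and the hard target. Section 4 proves the dichotomy and the expander bound. Section 5 proves the rates for images, and Section 6 discusses the consequences.

## 2 Related Work

Without locality, symmetric laws have equivariant representations [4]. For deterministic functions, several equivariant architectures match the approximation rates of ordinary networks [20]. Zhou et al. [25] argue that non-equivariant diffusion backbones can be more expressive in practice. Limits caused by locality itself are studied in [13, 18]. Our targets have an exact generator of radius one, so the error we find is the cost of adding equivariance.

The closest result we know is due to William et al. [24]. They exhibit a symmetric law of three bits that arises in the triangle causal network but has no symmetric realization there. Thornton [23] separates factors of i.i.d. with different amounts of equivariance, for colouring problems whose solutions need not have a fully invariant law. Bravyi et al. [6] limit symmetric shallow quantum circuits on expanders, in comparison with circuits whose output breaks the symmetry. On the positive side, Spinka [21] shows that invariant finitely dependent processes on amenable transitive graphs are finitary factors of i.i.d. This is a precursor of the easier half of our dichotomy.

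Our target is a classical version of symmetry fractionalization in physics [12]; see [16] for symmetries that hold only in law. Popa [19] used i.i.d. fields modulo a global group, together with deformations of the noise, to prove rigidity results. We also borrow random-priority partitions [7], the link between small-set expansion and low eigenvalues [1], the IMS localization formula [9], and the ideas behind the CHSH inequality [8] and self-correction [5].

## 3 Background and Motivation

### 3.1 Local generators

Fix a finite graph with vertex set $V$, where $|V|=n$ and all degrees are at most $\Delta\ge2$. The ball $B_r(v)$ has at most $b_r:=\Delta^{r+1}$ vertices. Samples lie in a product $X=\prod_vX_v$ of finite sets. Noise lies in a product $Z=\prod_vZ_v$ of standard Borel spaces, with a product measure $P_Z$.

A measurable generator $g:Z\to X$ has *radius* $R$ if $g(z)_v$ depends only on the noise in $B_R(v)$. Its output law is $P_g$. A distribution is *$r$-local* if it equals $P_g$ for some generator of radius $r$.

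**Group actions.** A finite group $\Sigma$ acts on the graph by automorphisms, and on $X$ so that $(\sigma x)_{\sigma v}$ is a function of $x_v$. The action is *on-site* if it fixes every vertex. A generator is *equivariant* if $\Sigma$ acts on $Z$ in the same manner, preserves $P_Z$, and $g(\sigma z)=\sigma g(z)$ almost surely.

Let $G_R^{\rm eqv}$ be the class of all equivariant generators of radius $R$, over all noise spaces and all actions on them. It contains every composition of equivariant local layers, with fresh noise at each layer, whose radii sum to at most $R$.

### 3.2 Discriminators and the symmetrization layer

On any product over $V$, let $d$ be the fraction of sites at which two points differ. For a discriminator space $\Gamma$, put
$$W^\Gamma(Q,P)=\sup_{\gamma\in\Gamma}\{E_Q[\gamma]-E_P[\gamma]\}.$$

**(a) Lipschitz discriminators.** The $1$-Lipschitz functions on $(X,d)$ give the Wasserstein distance $W$. It is the least expected value of $d$ over all couplings. Define
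$$\operatorname{Err}_R(Q)=\inf_{g\in G_R^{\rm eqv}}W(Q,P_g).$$

**(b) Convolutional discriminators.** Let $\Gamma_\ell$ consist of the functions $\frac1n\sum_v\varphi_v(x|_{B_\ell(v)})$ with $0\le\varphi_v\le1$. These model local layers followed by average pooling.

Both spaces are convex and closed under $\Sigma$. By the invariant discriminator theorem of [3], imposing invariance on them costs nothing. Equivariance of the generator is also free if one group element can be shared by all sites, as in the symmetrization layer of [3].

**Proposition 3.1.** *Every invariant $r$-local $Q$ is produced exactly by an equivariant generator whose output at $v$ depends only on the noise in $B_r(v)$ and on one uniform $\theta\in\Sigma$.*

*Proof.* Write $Q=P_g$, with $g$ of radius $r$ and with i.i.d. uniform noise that $\Sigma$ permutes. Let $\Sigma$ act on $\theta$ by left multiplication. The map $(\theta,z)\mapsto\theta g(\theta^{-1}z)$ has the required properties. ∎

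### 3.3 The hard target

Let $p$ be prime, $\omega=e^{2\pi i/p}$ and $\zeta=e^{2\pi i/p^2}$. Write $\mathbb U_q$ for the $q$-th roots of unity. Let $Y$ be the space of configurations
$$y_u=\big(s_u,(t_{uv})_{v\sim u}\big),\qquad s_u\in\mathbb U_p,\quad t_{uv}\in\mathbb U_{p^2}.$$
For $h\in\mathbb U_{p^2}^V$, define $\operatorname{obs}(h)\in Y$ by
$$s_u=h_u^p,\qquad t_{uv}=\bar h_uh_v. \tag{1}$$
Let $Q_p$ be the law of $\operatorname{obs}(h)$ for uniform $h$. It is $1$-local.

The *flip* $F$ multiplies every $s_u$ by $\omega$ and fixes $t$. Since $F\operatorname{obs}(h)=\operatorname{obs}(\zeta h)$, it preserves $Q_p$. A graph automorphism $\alpha$ acts on $Y$ by a relabelling $A_\alpha$, which preserves $Q_p$ and commutes with $F$.

The next lemma transfers $Q_p$ to other groups. In our applications, $\Lambda$ is trivial or is the group of translations.

**Lemma 3.2.** *Let $\Sigma=\Lambda\rtimes\Sigma_0$ act on the graph, and let $\sigma\in\Sigma_0$ have prime order $p$. There is a $\Sigma$-invariant distribution $Q^*$, on alphabets of size bounded in terms of $\Delta$ and $|\Sigma_0|$, that is produced by a $\Lambda$-equivariant generator of radius one. Moreover, a sitewise map $\rho:X\to Y$ sends $Q^*$ to $Q_p$ and satisfies $\rho(\sigma x)=A_\sigma F\rho(x)$.*

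*Proof.* Let $[\alpha]\in\Sigma_0$ be the image of $\alpha\in\Sigma$. Set
$$X=\{x:\Sigma_0\to Y\mid x(\sigma\tau)=Fx(\tau)\text{ for all }\tau\},\qquad(\alpha x)(\tau)=A_\alpha x(\tau[\alpha]).$$
Under $Q^*$, the values of $x$ at representatives of the cosets $\langle\sigma\rangle\tau$ are independent with law $Q_p$. Because $F$ preserves $Q_p$, this law does not depend on the representatives. Since each $A_\alpha$ preserves $Q_p$ as well, $Q^*$ is invariant. Independent copies of $\operatorname{obs}$ generate it. Finally, take $\rho(x)=x(1)$. ∎

If $g\in G_R^{\rm eqv}$, then $y=\rho\circ g$ has radius $R$, satisfies $W(Q_p,P_y)\le W(Q^*,P_g)$, and almost surely obeys
$$s_{\sigma v}(\sigma z)=\omega\,s_v(z),\qquad t_{\sigma u,\sigma v}(\sigma z)=t_{uv}(z). \tag{2}$$
Here $\sigma^p$ is the identity on $Z$. It therefore suffices to prove lower bounds for generators $y$ satisfying (2).

## 4 Theory

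### 4.1 Local equivariant generator theorem

A class of graphs is *hyperfinite* [11] if the following holds for every $\beta>0$. There is a $k$ such that each graph in the class can be cut into components of at most $k$ vertices by deleting at most $\beta n$ edges.

**Theorem 4.1.** *Let $\mathcal C$ be a class of finite graphs of degree at most $\Delta$.*

*(a) Suppose $\mathcal C$ is hyperfinite. For all $r$ and $\epsilon>0$ there is an $R$ such that $\operatorname{Err}_R(Q)\le\epsilon$ for every graph in $\mathcal C$, every action of a finite group, and every invariant $r$-local $Q$.*

*(b) Suppose hyperfiniteness fails for some $\beta>0$. Let $\Sigma$ be any nontrivial finite group, acting on-site, and let $p$ be a prime dividing $|\Sigma|$. Then the invariant $1$-local distributions $Q^*$ satisfy*
$$\sup_{\text{graphs in }\mathcal C}\operatorname{Err}_R(Q^*)\ \ge\ \frac{\beta^3}{256\,\Delta^3p^4}\qquad\text{for every }R.$$

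**Examples.**

1. Bounded-degree planar graphs are hyperfinite, and so are the finite subgraphs of a lattice of fixed dimension.
2. Expanders are not hyperfinite.
3. Regular graphs of degree at least three and growing girth are not hyperfinite. Some such families embed coarsely in Hilbert space [2], so part (b) does not reduce to the case of expanders.

### 4.2 Equivariant gluing

A *tile system* of diameter $L$ consists of a finite set $I$ with a free $\Sigma$-action, sets $T_i\subset V$ of diameter at most $L$ that cover $V$, and anchors $a_i\in T_i$. We require $T_{\sigma i}=\sigma T_i$ and $a_{\sigma i}=\sigma a_i$. Among the indices $i$ for which $T_i$ meets a set $B$, let $q(B)$ be the fraction for which $T_i$ does not contain $B$.

**Lemma 4.2.** *Given a tile system and an invariant $r$-local $Q$, there is a $g\in G^{\rm eqv}_{r+2L}$ with*
$$W(Q,P_g)\le\frac1n\sum_vq(B_r(v)).$$
*For all $v$ and $\ell$, the marginals of $Q$ and $P_g$ on $B_\ell(v)$ are within $q(B_{r+\ell}(v))^2$ in total variation.*

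*Proof.* At $a_i$, store independent uniform variables $U_i$, $U_i'$ and $(U_{ij})_{j\in I}$. The group permutes their indices. Assign each vertex to the tile containing it with the largest priority $U_i$. This partitions $V$ into cells $C_i\subset T_i$. Define interiors and, for $U_i>U_j$, walls:
$$C_i^\circ=\{v:B_r(v)\subset C_i\},\qquad C_{ij}=\{v:B_r(v)\subset C_i\cup C_j\}\setminus(C_i^\circ\cup C_j^\circ).$$
Generate the output as follows.

1. Use $U_i'$ to sample $C_i^\circ$ from its marginal under $Q$.
2. Use $U_{ij}$ to sample $C_{ij}$ from its conditional law under $Q$, given the values on $C_i^\circ\cup C_j^\circ$.
3. On the rest of $C_i$, copy a fixed configuration $x^i$, where $x^{\sigma i}=\sigma x^i$.

Choose the samplers for one index, or one ordered pair, in each orbit, and transport them by $\Sigma$. This is well defined because the action on $I$ is free. The transported samplers have the right laws because $Q$ is invariant. The generator is thus equivariant. Its output at $v$ uses only the cells meeting $B_r(v)$, which are determined by the noise within distance $r+2L$.

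Condition on the priorities. Under $Q$ the interiors are independent, since their $r$-neighbourhoods are disjoint. So the output has exactly the right law on $\bigcup_iC_i^\circ$, and also on each set $C_i^\circ\cup C_j^\circ\cup C_{ij}$.

Now rank the tiles meeting a set $B$ by priority. If $B$ meets two cells, the first tile does not contain $B$, which has probability $q(B)$. If $B$ meets three cells, neither of the first two tiles contains $B$, which has probability at most $q(B)^2$. Take $B=B_r(v)$ and $B=B_{r+\ell}(v)$, respectively. ∎

*Proof of Theorem 4.1(a).* Delete at most $\epsilon n/b_r^2$ edges to leave components of size at most $k$. Use the tiles $\sigma C$, indexed by pairs $(\sigma,C)$ with $\sigma\in\Sigma$ and $C$ a component. Choose an anchor in each component and transport it.

Call a ball *cut* if it is not inside one component. At most $\epsilon n/b_r$ of the balls $B_r(v)$ are cut. At least $|\Sigma|$ tiles meet any ball, so
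$$q(B_r(v))\le \frac{b_r}{|\Sigma|}\,\#\{\sigma:B_r(\sigma^{-1}v)\text{ is cut}\}.$$
The average over $v$ is at most $\epsilon$. Lemma 4.2 gives the claim with $R=r+2k$. ∎

### 4.3 Expanders

Expanders show the obstruction most directly, and there we obtain a quantitative bound on the radius.

**Theorem 4.3.** *Suppose every set $S$ of at most $n/2$ vertices has at least $\alpha|S|$ boundary edges. Let $\Sigma$ be a nontrivial finite group acting on-site. There is a $\delta=\delta(\alpha,\Delta,p)>0$ such that, for all large $n$,*
$$\operatorname{Err}_R(Q^*)\ge\delta\qquad\text{whenever }R\le\tfrac13\log_\Delta n.$$

Such graphs have diameter $O(\log n)$, so the range of $R$ is optimal up to a constant factor.

*Proof.* Put $\epsilon=1/(10p)$ and define $\delta$ by $5\delta(1+2\Delta/\alpha)=\epsilon$. We first claim that
$$d(\operatorname{obs}h,\operatorname{obs}h')\le5\delta\quad\Longrightarrow\quad d(h',ch)\le\epsilon\ \text{ for some }c\in\mathbb U_p. \tag{3}$$
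Indeed, $\bar hh'$ changes value across at most $5\delta\Delta n$ edges. By expansion, its level sets other than the largest have total size at most $10\delta\Delta n/\alpha$. The largest level set therefore contains a vertex where $h^p=h'^p$, which proves (3).

Suppose $y$ has radius $R$, satisfies (2), and has $W(Q_p,P_y)<\delta$. Call $h$ a *lift* of $z$ if $d(y(z),\operatorname{obs}h)\le2\delta$. Changing one noise site moves $y(z)$ by at most $b_R/n\le\delta$. By the bounded differences inequality [17], $z$ has a lift except with probability $\exp(-2\delta^2n/b_R^2)=o(n^{-2})$.

Suppose $z,z'$ have lifts and differ in at most one site. By (3), each lift of $z$ is within $\epsilon$ of a lift of $z'$. Moreover, a lift of $z$ and a lift of $z'$ are at distance at most $\epsilon$ or at least $1-\epsilon$.

Take independent noises $z,w$. Starting from $z^0=z$, apply $\sigma$ to the sites one at a time in cyclic order. This gives a closed path $(z^i)_{i\in\mathbb Z_{pn}}$ with $z^{i+n}=\sigma z^i$. Let $z^{i,l}$ take its first $l$ sites from $z^i$ and the rest from $w$. Each $z^{i,l}$ has law $P_Z$. We may therefore fix $z,w$ so that all of them have lifts and (2) holds along the path.

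Fix a lift of $w$. For each $i$, continue it along $l$ in steps of size at most $\epsilon$, obtaining lifts $h^{i,l}$. By induction on $l$, the distance $d(h^{i,l},h^{i+1,l})$ is at most $3\epsilon$, and hence at most $\epsilon$.

Write $h^i=h^{i,n}$. By (2), $\zeta h^i$ is a lift of $z^{i+n}$. So $d(h^{i+n},c_ih^i)\le\epsilon$ for some $c_i$ with $c_i^p=\omega$. Since $d(c_ih^i,c_{i+1}h^i)\le4\epsilon<1$, all the $c_i$ are equal. Going once around the path gives $1=d(h^0,\omega h^0)\le p\epsilon$, a contradiction. ∎

### 4.4 General non-hyperfinite graphs

Without global expansion, (3) fails and a lift can no longer be continued uniquely. We instead construct an approximate lift that depends continuously on the noise. We do so by solving a bounded number of strongly convex problems.

We use the following concentration inequality [22, Proposition 2.1.1]. For a product measure $P$ on at most $n$ coordinates, if every point of $A$ differs from every point of $A'$ in at least $\delta n$ coordinates, then
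$$P(A)P(A')\le e^{-\delta^2n}. \tag{4}$$

*Proof of Theorem 4.1(b).* Fix $R$. For each $k$, take a graph in $\mathcal C$ that cannot be cut into components of size at most $k$ by deleting at most $\beta n$ edges. Let $y$ have radius $R$ and satisfy (2).

Throughout, $o(1)$ refers to $k\to\infty$, uniformly in the graph and in $y$, and $o(n)$ means $n\cdot o(1)$. Call a map *stable* if it has a modulus of continuity that depends only on $\Delta,\beta,p,R$.

**Step 1: a subgraph in which small sets expand.** Repeatedly remove a set $S$ of at most $k$ vertices that has fewer than $\beta|S|/2$ edges to the other remaining vertices. Let $H$ be the induced subgraph left at the end, with $m$ vertices. Deleting these boundary edges and all edges of $H$ leaves components of size at most $k$. Hence $\beta n/2+\Delta m/2>\beta n$, that is, $m>\beta n/\Delta$. In $H$, every set $S$ of at most $k$ vertices has at least $\beta|S|/2$ boundary edges. In particular, $m>k$.

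Orient the edges of $H$, and give $\mathbb C^{V(H)}$ the norm $\|\phi\|^2=\frac1m\sum_v|\phi_v|^2$. For unit complex numbers $t_{uv}$, define a Hermitian matrix $0\preceq\mathcal L_t\preceq2\Delta$ by
$$\langle\phi,\mathcal L_t\phi\rangle=\frac1m\sum_{uv\in E(H)}|\phi_v-t_{uv}\phi_u|^2 .$$
Put $\lambda=\beta^2/(32\Delta)$. Then
$$\langle\phi,\mathcal L_t\phi\rangle\ge4\lambda\|\phi\|^2\qquad\text{if }|\operatorname{supp}\phi|\le k. \tag{5}$$
This is Cheeger's inequality. With $f=|\phi|$, integrating over level sets gives
$$\frac\beta2\sum_v f_v^2\le\sum_{uv}|f_u^2-f_v^2|\le\Big(\sum_{uv}(f_u-f_v)^2\Big)^{1/2}\Big(2\Delta\sum_vf_v^2\Big)^{1/2},$$
and $|f_u-f_v|\le|\phi_v-t_{uv}\phi_u|$.

**Step 2: there are few low eigenvalues.** Let $\ell$ be the largest integer with $b_\ell\le k$. The $(v,v)$ entry of $(I-\mathcal L_t/2\Delta)^\ell$ involves only the principal submatrix on $B_\ell(v)$. By (5), it is at most $(1-4\lambda/2\Delta)^\ell$. Taking the trace shows that, for every $t$,
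$$\#\{\text{eigenvalues of }\mathcal L_t\text{ in }[0,3\lambda]\}\le m\Big(\frac{2\Delta-4\lambda}{2\Delta-3\lambda}\Big)^\ell=o(n). \tag{6}$$

**Step 3: an energy for lifts.** Write $\mathcal L(z)=\mathcal L_{t(z)}$, and let $\mathbb D$ be the set of vectors with all $|\phi_v|\le1$. Define
$$K(z)=\prod_{v\in V(H)}\operatorname{conv}\{a\in\mathbb C:a^p=s_v(z)\}\subset\mathbb D,\qquad
\mathcal E(z,\phi)=\langle\phi,\mathcal L(z)\phi\rangle+\lambda(1-\|\phi\|^2).$$
Each factor of $K(z)$ contains $0$, and both terms of $\mathcal E$ are nonnegative on $\mathbb D$.

Couple $y(z)$ optimally with $\operatorname{obs}(h)$. Set $\phi_v=h_v$ where they agree, and $\phi_v=0$ elsewhere. Each disagreeing site contributes at most $(\Delta+\lambda)/m\le2\Delta/m$ to the energy. Therefore
$$E\min_{K(z)}\mathcal E(z,\cdot)\le\frac{2\Delta^2}{\beta}\,W(Q_p,P_y). \tag{7}$$

**Step 4: a low-rank correction that ignores one block of noise.** Put $\kappa=\sqrt{2\lambda/\Delta}$ and $D=R+\lceil\pi/2\kappa\rceil$, and assume $k\ge b_D$. By greedy colouring, partition $V$ into $M=b_{2D+1}$ blocks $V_j$, each with pairwise distances greater than $2D+1$. Distances are taken in the original graph.

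We construct matrices $0\preceq\Theta_j(z)\preceq3\lambda$ of rank $o(n)$, **not depending on the noise in $V_j$**, such that
$$\mathcal L(z)+\Theta_j(z)\succeq2\lambda. \tag{8}$$
Let $\vartheta_v=\min\{\pi/2,\ \kappa(\operatorname{dist}(v,V_j)-R)_+\}$. Let $\chi_0=\sin\vartheta$ and $\chi_1=\cos\vartheta$, viewed as diagonal matrices. On each edge,
$$\sum_{a=0}^1|\chi_a(v)\phi_v-t_{uv}\chi_a(u)\phi_u|^2=|\phi_v-t_{uv}\phi_u|^2+2\big(1-\cos(\vartheta_u-\vartheta_v)\big)\operatorname{Re}(\bar\phi_vt_{uv}\phi_u).$$
The last term is at most $\kappa^2|\phi_u||\phi_v|$. Summing over edges gives
$$\mathcal L(z)\succeq\chi_0\mathcal L(z)\chi_0+\chi_1\mathcal L(z)\chi_1-\lambda.$$

The support of $\chi_1$ lies in disjoint, nonadjacent balls of size at most $k$. So (5) gives $\chi_1\mathcal L(z)\chi_1\succeq4\lambda\chi_1^2$.

Let $z^\circ$ be $z$ with the noise in $V_j$ reset to a fixed value. The variable $t_{uv}$ can depend on that noise only if $\chi_0(u)=0$. Hence $\chi_0\mathcal L(z)\chi_0=\chi_0\mathcal L(z^\circ)\chi_0$. Define
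$$\Theta_j(z)=\chi_0\,\big(3\lambda-\mathcal L(z^\circ)\big)_+\,\chi_0 ,$$
where $(\cdot)_+$ is the spectral positive part. Its rank is $o(n)$ by (6). Also $\mathcal L(z)+\Theta_j(z)\succeq3\lambda\chi_0^2+4\lambda\chi_1^2-\lambda$, which proves (8).

**Step 5: a stable update.** For $\phi,\psi\in\mathbb D$, let
$$J_j(z,\psi,\phi)=\mathcal E(z,\phi)+\langle\phi-\psi,\Theta_j(z)(\phi-\psi)\rangle .$$
By (8), its quadratic part in $\phi$ is at least $\lambda\|\phi\|^2$. So it has a unique minimizer $\Phi_j(z,\psi)$ on $K(z)$. Writing $\mathcal F_j(z,\psi)$ for the minimum, we have
$$J_j(z,\psi,\phi)\ge\mathcal F_j(z,\psi)+\lambda\|\phi-\Phi_j(z,\psi)\|^2\qquad(\phi\in K(z)). \tag{9}$$

The function $J_j$ is stable. It is uniformly Lipschitz in $(\psi,\phi)$. For the dependence on $z$, let $f$ be a fixed polynomial. The matrix $f(\mathcal L(z))-f(\mathcal L(z'))$ has bounded norm. Its nonzero rows and columns lie within distance $R+\deg f$ of the changed sites. Its quadratic form on vectors with bounded entries is therefore $O(d(z,z'))$. Now approximate $(3\lambda-x)_+$ uniformly on $[0,2\Delta]$ by polynomials.

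It follows that $\mathcal F_j$ and $\Phi_j$ are stable. Indeed, let $(z',\psi')$ be near $(z,\psi)$. Set to zero the coordinates of $\Phi_j(z,\psi)$ at which $s(z)\ne s(z')$. This gives a nearby point of $K(z')$ with nearly the same objective. Exchanging the two pairs shows that the minima are close. Then (9) shows that the minimizers are close.

**Step 6: the energy does not grow.** Let $z'$ be obtained from $z\sim P_Z$ by resampling the block $V_j$. We claim that
$$E\sup_{\psi\in\mathbb D}|\mathcal F_j(z,\psi)-\mathcal F_j(z',\psi)|=o(1). \tag{10}$$
Condition on the noise outside $V_j$, which fixes $\Theta_j$. Then $\mathcal F_j(z,\psi)$ is a uniformly Lipschitz function of $\Theta_j^{1/2}\psi$. This vector ranges over a bounded set of dimension $o(n)$. For fixed $\eta>0$, the supremum is thus approximated within $\eta$ on a fixed set of $e^{o(n)}$ vectors $\psi$.

For each of these, stability and (4) show that $\mathcal F_j(\cdot,\psi)$ is within $\eta$ of its conditional median, except with probability $4e^{-\delta^2n}$. Here $\delta=\delta(\eta)>0$ does not depend on $k$. Since $\mathcal F_j$ is bounded and $\eta$ is arbitrary, a union bound proves (10).

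Take independent noises $w,z$. Let $z^j$ equal $z$ on $V_1\cup\dots\cup V_j$ and $w$ elsewhere. Let $\phi^0$ be a minimizer of $\mathcal E(w,\cdot)$ on $K(w)$, chosen as a function of $y(w)$. Put $\phi^j=\Phi_j(z^j,\phi^{j-1})$. By definition,
$$\mathcal E(z^j,\phi^j)\le\mathcal F_j(z^j,\phi^{j-1}),\qquad\mathcal F_j(z^{j-1},\phi^{j-1})\le\mathcal E(z^{j-1},\phi^{j-1}).$$
By (10), each of the $M$ updates raises the expected energy by at most $o(1)$.

Fix a $w$ for which the expected final energy is at most its mean, and write $\phi(z)=\phi^M\in K(z)$. Since $M$ does not depend on $k$, the map $\phi$ is stable. By (7),
$$\bar{\mathcal E}:=E\,\mathcal E(z,\phi(z))\le\frac{2\Delta^2}{\beta}W(Q_p,P_y)+o(1). \tag{11}$$

**Step 7: a stable lift has high energy.** Write $\|\cdot\|_2=(E\|\cdot\|^2)^{1/2}$, and set
$$c_v(z)=\overline{\phi_v(z)}\,\phi_v(\sigma z).$$
Since $t(\sigma z)=t(z)$ almost surely,
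$$|c_v-c_u|\le|\phi_v(z)-t_{uv}\phi_u(z)|+|\phi_v(\sigma z)-t_{uv}\phi_u(\sigma z)|.$$
Hence $E\langle c,\mathcal L_1c\rangle\le4\bar{\mathcal E}$, where $\mathcal L_1$ is the ordinary Laplacian of $H$. Let $\Pi$ be its spectral projection onto $[0,3\lambda]$. Then $\|c-\Pi c\|_2^2\le4\bar{\mathcal E}/3\lambda$.

The map $\Pi c$ is stable. By (6), its range is covered by $e^{o(n)}$ balls of any fixed radius $\eta$. One of them contains $\Pi c$ with probability $e^{-o(n)}$. By (4), the concentric ball of radius $2\eta$ contains it with probability $1-o(1)$. So $\|\Pi c-c_*\|_2=o(1)$ for some deterministic vector $c_*$.

Round $\phi_v(z)$ to a nearest $p$-th root $\hat\phi_v(z)$ of $s_v(z)$. Since $\phi_v$ is an average of these roots, with variance $1-|\phi_v|^2$, we have $|\hat\phi_v-\phi_v|^2\le1-|\phi_v|^2$. Hence $\|\hat\phi-\phi\|_2^2\le\bar{\mathcal E}/\lambda$. Define $\hat c$ from $\hat\phi$ as $c$ was defined from $\phi$. Then
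$$\|\hat c-c_*\|_2\le4\sqrt{\bar{\mathcal E}/\lambda}+o(1).$$

By (2), $\hat c_v(z)^p=\omega$. On the other hand, $\sigma^pz=z$, so the product $\prod_{j=0}^{p-1}\hat c_v(\sigma^jz)$ telescopes to $1$. Therefore, almost surely and at every vertex,
$$\frac4p\le|\omega-1|\le\sum_{j=0}^{p-1}|\hat c_v(z)-\hat c_v(\sigma^jz)|.$$
Taking norms gives $4/p\le8p\sqrt{\bar{\mathcal E}/\lambda}+o(1)$, so $\bar{\mathcal E}\ge\lambda/(4p^4)-o(1)$. With (11), this yields
$$W(Q_p,P_y)\ge\frac{\beta^3}{256\Delta^3p^4}-o(1).$$
Letting $k\to\infty$ completes the proof. ∎

## 5 Sharp Rates for Images

Let $V=\mathbb Z_N^2$, with each pixel adjacent to its eight neighbours. Let $\Sigma_0$ be a nontrivial finite group acting on $V$ through a homomorphism to the symmetry group $D_4$ of the square. Put $\Sigma=\mathbb Z_N^2\rtimes\Sigma_0$. Equivariant generators are now convolutional. This setting includes the groups $C_4$ and $D_4$ used in [3], a single mirror, and on-site symmetries such as spin flip.

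**Theorem 5.1.** *Let $r\ge1$ and $1\le R\le N/20$.*

*(a) For every invariant $r$-local $Q$ there is a $g\in G_R^{\rm eqv}$ such that, for all $\ell$,*
$$W(Q,P_g)\le\frac{32r}{R},\qquad W^{\Gamma_\ell}(Q,P_g)\le\Big(\frac{32(r+\ell)}{R}\Big)^2 .$$

*(b) The distribution $Q^*$ has an exact convolutional generator of radius one. Yet, with an absolute constant $c>0$, every $g\in G_R^{\rm eqv}$ satisfies*
$$W(Q^*,P_g)\ge\frac c{pR},\qquad W^{\Gamma_1}(Q^*,P_g)\ge\frac c{pR^2},\qquad P_g(\operatorname{supp}Q^*)\le e^{-cN^2/(pR^2)} .$$

In particular, approximation in total variation needs a radius proportional to the side of the image.

Call $y\in Y$ *consistent* on $U\subset V$ if some $h:U\to\mathbb U_{p^2}$ satisfies (1) at all vertices and edges inside $U$. A box is consistent whenever all its $2\times2$ blocks are. To see this, choose a $p$-th root of $s$ at one vertex and extend it along paths using $t$. The result is independent of the path, because loops in a box contract through such blocks.

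**Lemma 5.2.** *Let $y$ have radius $R$, where $1\le R\le N/20$, and satisfy (2). Put $L=R+1$. There is a loop of $8L$ vertices in $B_{3L}(0)$ on which $y(z)$ is inconsistent with probability at least $1/(5p)$.*

*Proof.* All noise that matters lies in $B_{4L}(0)$, which we identify with a box in the plane. The *holonomy* of a path is the product of $t$ along it. On a consistent loop, the total holonomy is $1$, and the holonomy $\tau$ of an arc from $u$ to $v$ satisfies $\tau^p=\bar s_us_v$. Since $\sigma$ has prime order, it acts on the plane as the identity, a mirror, or the half-turn.

*Case 1: identity or mirror.* Let $e$ be a step to a neighbouring pixel that $\sigma$ fixes, and let $e^\perp$ be its quarter-turn. Write points as $\xi_1e+\xi_2e^\perp$. Each coordinate changes by at most $1$ along an edge. The loop is the boundary of the square $|\xi_1|\le L$, $0\le\xi_2\le2L$. Its base runs from $u=-Le$ to $v=Le$.

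Inside the box, define the $\sigma$-invariant sets
$$V_1=\{\xi_1\le0,\ |\xi_2|\le R\},\qquad V_2=\{\xi_1>0,\ |\xi_2|\le R\}.$$
For $a\in\{0,1\}$ and $b\in\mathbb Z_p$, let $z^{ab}$ equal $\sigma^az$ on $V_1$, $\sigma^bz$ on $V_2$, and $z$ elsewhere. Each $z^{ab}$ has law $P_Z$.

The base is fixed pointwise by $\sigma$ and depends only on $V_1\cup V_2$. By (2), its holonomy at $z^{ab}$ almost surely has the form $\tau_{b-a}$. No other side depends on both $V_1$ and $V_2$. So the other three sides together contribute a factor of the form $\alpha_a\beta_b$.

Suppose all $2p$ outputs are consistent on the loop. Then $\tau_b\alpha_0\beta_b=\tau_{b-1}\alpha_1\beta_b=1$. So $\tau_b/\tau_{b-1}$ is a constant $\nu$, and multiplying over $b$ gives $\nu^p=1$. But $\tau_b^p=\omega^b\,\overline{s_u(z)}s_v(z)$, which gives $\nu^p=\omega$. Hence one of the $2p$ outputs is almost surely inconsistent, and each is so with probability at least $1/(2p)$.

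*Case 2: half-turn.* Here $p=2$. The loop is the boundary of $[-L,L]^2$, with corners $u_1=(L,L),u_2,u_3,u_4$ in counterclockwise order. Let $V_1,\dots,V_4$ be the corresponding half-open quadrants of the box, so that $\sigma V_j=V_{j+2}$. The outputs on the side from $u_j$ to $u_{j+1}$, and hence its holonomy $\tau_j$, depend only on $V_j\cup V_{j+1}$. Put $\mathcal H=\tau_1\tau_2\tau_3\tau_4$.

Take independent noises $z,w$. Let $z^*$ equal $z$ on $V_1\cup V_2$ and $\sigma z$ on $V_3\cup V_4$, so that $\sigma z^*=z^*$ on these sets. Consider the nine hybrids that use $z^*$ on at most one of $V_1,V_3$ and at most one of $V_2,V_4$, and use $w$ elsewhere. Each has law $P_Z$. Suppose all nine outputs are consistent on the loop.

No factor of $\mathcal H$ depends on both $V_1$ and $V_3$. So, with the other two quadrants fixed,
$$\mathcal H(z_1^*,z_3^*)=\frac{\mathcal H(z_1^*,w_3)\,\mathcal H(w_1,z_3^*)}{\mathcal H(w_1,w_3)} .$$
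The same identity holds for $V_2,V_4$. Together they express $\mathcal H(z^*)$ through the nine hybrids, giving $\mathcal H(z^*)=1$.

On each single side, the output at $z^*$ equals the output at one of the hybrids. Thus each side is consistent at $z^*$, and (2) holds on it almost surely. Since $\sigma z^*=z^*$, we get $\tau_3=\tau_1$, $\tau_4=\tau_2$ and $s_{u_3}=-s_{u_1}$. Therefore
$$\mathcal H(z^*)=\tau_1^2\tau_2^2=\bar s_{u_1}s_{u_3}=-1 .$$
This contradiction shows that the probability of inconsistency is at least $1/9$. ∎

*Proof of Theorem 5.1.* (a) If $R<8r$ the bounds are trivial, and uniform noise on $X$ serves as an equivariant generator. Otherwise use the tiles $\tau B_a(0)$, $\tau\in\Sigma$, anchored at their centres, with $a=\lfloor(R-r)/4\rfloor\ge R/8$. For $j\le a$,
$$q(B_j(v))=1-\Big(\frac{2a-2j+1}{2a+2j+1}\Big)^2\le\frac{4j}a\le\frac{32j}R .$$
For $j>a$ the final bound is trivial. Apply Lemma 4.2.

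(b) The law of $y=\rho\circ g$ is translation invariant, so Lemma 5.2 holds for every translate of the loop. Samples from $Q_p$ are always consistent.

The fraction of inconsistent translates is an $8L$-Lipschitz function of $y$. This gives $W\ge1/(40pL)$.

An inconsistent loop forces $B_1(v)$ to be inconsistent for some $v\in B_{3L}(0)$. So the expected fraction of inconsistent balls $B_1(v)$ is at least $1/(5p(6L+1)^2)$. The fraction of consistent balls is a discriminator in $\Gamma_1$, which gives the second bound.

Finally, the torus contains $\lfloor N/(8L+1)\rfloor^2$ disjoint translates of $B_{4L}(0)$. The outputs on their loops are independent, which gives the third bound. ∎

The obstruction does not depend on the target having exact constraints. Let $Q^*_\eta$ be obtained from $Q^*$ by replacing each site, independently with probability $\eta$, by a uniform symbol. This distribution is invariant, $1$-local, and has full support.

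**Proposition 5.3.** *There are an absolute $\eta_0>0$ and a $c=c(p)>0$ such that, for $0<\eta\le\eta_0$ and $2\le R\le cN$,*
$$\operatorname{Err}_R(Q^*_\eta)\ge\frac{c}{R\log R}.$$

The proof is in Appendix A.

**Remark 5.4.** For $\Sigma_0\subset D_4$, the target can be drawn as an ordinary black-and-white image. Each symbol becomes a square patch of fixed size, which the group simply rotates or reflects. To encode an orbit of symbols with stabilizer $S$, reserve a free orbit of pixels in the patch, blacken one $S$-orbit within it, and transport this pattern by the group.

## 6 Discussion

The two players of a structure-preserving GAN respond differently to symmetry. An invariant discriminator needs no larger receptive field than an ordinary one. An equivariant generator may need a radius comparable to the diameter of the graph where an ordinary one needs radius one.

The two sources of invariant noise considered in [3] also differ in power. Invariant noise that is independent across sites, such as Gaussian noise, is subject to all our lower bounds. A symmetrization layer shares one group element among all sites, and by Proposition 3.1 it loses nothing.

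Our results concern the worst case over local targets, and they measure cost by radius alone. The upper bounds do not control width. The lower bounds do not apply to architectures with a global latent vector or global attention. Whether natural data sets show the obstruction remains an empirical question.

## Appendix A: Proof of Proposition 5.3

Apply $\rho$ and work in $Y$. We build a local equivariant decoder that restores consistency.

Attach an independent weight, uniform on $[1,2]$, to each pair of a site and a symbol. Translations and $\sigma$ permute these weights. Changing a site to a new symbol costs the corresponding weight. For a box $B$, or for $B=V$, let $\hat y^B$ be the cheapest modification of $y|_B$ in which all $2\times2$ blocks are consistent. It is almost surely unique. Define
$$\mathcal D(y)_v=\hat y_v^{B_\ell(v)} .$$

If $y=\rho\circ g$ with $g\in G_R^{\rm eqv}$, then $\mathcal D(y)$ has radius $R+\ell$, satisfies (2), and has a translation-invariant law. Put $L=R+\ell+1$. Provided $R+\ell\le N/20$, Lemma 5.2 shows that $\mathcal D(y)$ is inconsistent on each translate of the loop with probability at least $1/(5p)$.

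Now let $y$ come from the noisy target. It differs from a consistent $y^0$ only on the set $S_0$ of resampled sites. Fix $v$, and let $S$ and $S'$ be the sets of sites changed by $\hat y^{B_\ell(v)}$ and $\hat y^V$. If $v\notin S_0\cup S\cup S'$, these two configurations agree at $v$. Otherwise, let $U$ be the component of $v$ in that union.

A $2\times2$ block meets at most one component. So replacing either minimizer by $y^0$ on $U$ keeps all blocks consistent. Minimality gives $|S\cap U|,|S'\cap U|\le2|S_0\cap U|$. Hence at least a fifth of $U$ lies in $S_0$.

If $|U|<\ell$, every block meeting $U$ lies in $B_\ell(v)$. The two minimizers can then be exchanged on $U$, and uniqueness forces them to agree there. At most $(8e)^j$ connected sets of size $j$ contain $v$. For $\eta\le\eta_0:=(64e)^{-5}$, it follows that
$$P\big(\mathcal D(y)_v\ne\hat y^V_v\big)\le\sum_{j\ge\ell}(8e)^j\,2^j\,\eta^{j/5}\le2^{-\ell}.$$

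The configuration $\hat y^V$ is consistent on the box containing the loop. Under the target, $\mathcal D(y)$ is therefore inconsistent on the loop with probability at most $8L\,2^{-\ell}$. Choose $\ell=O(\log(pR))$ so that this is at most $1/(10p)$. The condition $R+\ell\le N/20$ then holds if $c(p)$ is small enough.

Let $\gamma(y)$ be the fraction of translates of the loop on which $\mathcal D(y)$ is inconsistent, averaged over the weights. Each translate reads $O(L\ell)$ sites of $y$, so $\gamma$ is $O(L\ell)$-Lipschitz. Its expectations under the generator and under the target differ by at least $1/(10p)$. Hence $W(Q^*_\eta,P_g)\ge c(p)/(R\log R)$. ∎
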